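# Quantum query complexity of mining frequent pairs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The expensive step of association rules mining (ARM) is listing the frequent itemsets of a transaction database. The quantum algorithm of Yu, Gao, Wang and Wen lists $M_f$ frequent $k$-itemsets among $M_c$ candidates, with error $\epsilon$, using $O(k\sqrt{M_cM_f}/\epsilon)$ queries to entries of the database. We show that the square root is not optimal, and we determine the optimum for pairs. For $M$ items and $M_f\le M$, the quantum query complexity of listing the frequent pairs is $\widetilde\Theta((M^2M_f)^{5/12}/\epsilon)$ whenever $\epsilon$ is below $M^{-1/2}$ by a polylogarithmic factor. In particular, finding a nearly most frequent pair costs $\widetilde\Theta(M^{5/6}/\epsilon)$ queries in this range. The upper bound holds for every $\epsilon$, and extends to $k$-itemsets as $\widetilde O(k(M^kM_f)^{5/12}/\epsilon)$ when few are frequent. The lower bound rests on a new growth estimate for bounded polynomials on graphs.

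## I. INTRODUCTION

Many quantum algorithms for data analysis are assembled from search [1], amplitude estimation [2] and quantum walks [3]. When one primitive calls another, their costs multiply. If the inner calls share their data, this product need not be the true cost of the problem.

ARM is a basic instance. One must find the sets of items that occur together in many transactions, and each item belongs to many candidate sets. Yu, Gao, Wang and Wen [4] run amplitude amplification over amplitude estimation, which costs $O(k\sqrt{M_cM_f}/\epsilon)$ queries. The recent framework of Hsu et al. [5] also searches the candidates by amplitude amplification. The first case in which candidates overlap is $k=2$. The Apriori algorithm [6] then takes all pairs of frequent items as candidates, and the bound of Ref. [4] is $M\sqrt{M_f}/\epsilon$. The same task is studied classically as the detection of outlier correlations, of which the light bulb problem is a special case [7].

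Other known methods give up something in exchange for sharing data. Ambainis's walk [3], applied to a sample of transactions, finds one frequent pair with $\widetilde O(M^{2/3}/\epsilon^2)$ queries, and so loses the speedup in $\epsilon$. Multivariate mean estimation [8] and approximate matrix multiplication [9] estimate all supports and do not profit from a small output. The standard lower bounds are those for element distinctness [10] and approximate counting [11], whose product is $M^{2/3}/\epsilon$. To our knowledge, the optimal coefficient of $1/\epsilon$ was not known to lie below $M$.

In this paper we show that this coefficient is $M^{5/6}$, up to logarithmic factors, and we find its dependence on $M_f$. The speedups for collision finding and for estimation can therefore be combined, but only in part.

Our algorithm is a solution of the state-conversion program of Lee et al. [12]. Its ingredients include adding two columns to a random set of columns, as in Belovs's learning graphs [13], and random signs, as in Ref. [8]. The way it lists many pairs at once follows Belovs's group testing algorithm [14]. The new ingredient is a random Gaussian kernel through which each column takes part in many estimations simultaneously.

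Our lower bound uses the polynomial method [15]. It composes an inner pair of distributions with an outer search problem, in the spirit of Bun, Kothari and Thaler [16]. The inner pair is modelled on Špalek's dual polynomial for OR [17], and the use of a zero of high order comes from Ref. [18]. The new ingredient is Lemma 3, which controls the numbers of vertices and edges of a monomial at the same time.

Section II fixes the problem and states the results. Section III gives the algorithm and its complexity, Sec. IV proves the lower bound, and Sec. V concludes. Two analytic lemmas are proved in the Appendix.

## II. REVIEW OF ARM AND MAIN RESULTS

A database is a binary $N\times M$ matrix $D$, with a row for each transaction and a column for each item. As in Ref. [4], it is accessed through the oracle
$$O|i\rangle|j\rangle|z\rangle=|i\rangle|j\rangle|z\oplus D_{ij}\rangle .$$
The *support* of an itemset is the fraction of rows containing all its items.

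**Mining problem.** We are given a family of candidate $k$-itemsets, numbers $0<\epsilon\le\sigma\le1$ and an integer $M_f\ge1$. At most $M_f$ candidates are promised to have support at least $\sigma-\epsilon$. With probability at least $2/3$, we must list every candidate of support at least $\sigma$ and none of support below $\sigma-\epsilon$. We must also estimate the listed supports to within $\epsilon$.

Our error is additive. Reference [4] has error $\epsilon\sqrt{s(1-s)}$ at support $s$, which is of the same order for thresholds bounded away from $0$ and $1$. The symbols $\widetilde O$ and $\widetilde\Omega$ hide powers of $\log(M^k/\epsilon)$, and $\iota=\sqrt{-1}$.

**Theorem 1.** *Let $k\ge2$ and $M_f\le M^{3\lfloor k/2\rfloor-k}$, which for $k=2$ means $M_f\le M$. Every family of candidate $k$-itemsets can be mined with*
$$\widetilde O\big(k\,(M^kM_f)^{5/12}/\epsilon\big)$$
*queries.*

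**Theorem 2.** *Let $M$ be sufficiently large, $M_f\le M$, and $\epsilon\le M^{-1/2}\ln^{-6}(M/\epsilon)$. There are $\sigma\in[1/4,1/3]$ and $N=\widetilde O(\epsilon^{-2})$ for which mining the family of all pairs requires*
$$\widetilde\Omega\big((M^2M_f)^{5/12}/\epsilon\big)$$
*queries.*

**Corollary.** *With no promise on the database, a pair whose support is within $\epsilon$ of the largest can be found with $\widetilde O(M^{5/6}/\epsilon)$ queries. This is optimal when $2\epsilon$ is in the range of Theorem 2.*

We recall the tool behind the algorithm. Let $\mathcal D$ be a set of binary inputs with $P$ positions, and let $X$ be a $\mathcal D\times\mathcal D$ matrix with zero diagonal. Consider all Hilbert-space factorizations
$$X(x,y)=\sum_{p:\,x_p\ne y_p}\langle U_{x,p},V_{y,p}\rangle .$$
Let $\|X\|_\Delta$ be the infimum over them of
$$\Big(\max_x\sum_p\|U_{x,p}\|^2\Big)^{1/2}\Big(\max_y\sum_p\|V_{y,p}\|^2\Big)^{1/2}.$$
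This is a norm, and $\|X^\dagger\|_\Delta=\|X\|_\Delta$. We write $J$ for the all-ones matrix and $\circ$ for the entrywise product.

**State generation** [12, Theorem 4.1]. *If $G$ is the Gram matrix of unit vectors $\psi_x$, $x\in\mathcal D$, then $\psi_x$ can be prepared on every input $x\in\mathcal D$, to within any fixed constant distance, with $O(1+\|J-G\|_\Delta)$ queries.*

We also need a crude bound. If $X(x,y)=\langle u_x,v_y\rangle$ has zero diagonal, then
$$\|X\|_\Delta\le P\max_x\|u_x\|\max_y\|v_y\|. \tag{1}$$
To see this, multiply $X$ by $[x\ne y]=\sum_p[x_p\neq y_p][x_{<p}=y_{<p}]$.

## III. QUANTUM ALGORITHM FOR ARM

### A. Constructing the sampling subroutine

Consider binary matrices $x$ with $N\ge2$ rows, $a$ left columns and $b$ right columns, where $a\ge b\ge2$. Let $E$ be a set of left–right pairs, and let $\theta_e^x$ be the support of $e\in E$. For a threshold $\tau$ and a sharpness $S\ge1$, put
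$$m_e^x=e^{-2S(\tau-\theta_e^x)}.$$

**Lemma 1.** *Let $1\le M_f\le b^2/a$. Suppose that $\theta_e^x\le\tau$ for all $e\in E$, and that $\sum_em_e^x\le2M_f$. With $O(S(abM_f)^{5/12}\ln(aN))$ queries one can sample a subset of $E$ whose law is within total variation distance $0.02$ of the following: each $e$ is included independently with probability $\sin^2m_e^x$.*

*Proof.* Let $\mathcal D$ be the set of inputs satisfying the hypotheses. With a large constant $C$, put
$$r=(abM_f)^{1/3}\le b,\qquad \rho=\frac1{2\sqrt r},\qquad t=CSr^{1/4}\ln(aN).$$
We construct states that yield the required sample and whose Gram matrix is at distance $O(rt)$ from $J$.

Extend $e^{-v}$, $v\ge0$, to a Schwartz function on $\mathbb R$. Fourier inversion gives a probability law $\nu$ of finite variance and a bounded function $\kappa$ such that
$$e^{-v}=\mathbb E_{\xi\sim\nu}\big[\kappa(\xi)e^{\iota\xi v}\big]\qquad(v\ge0). \tag{2}$$

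**Random configurations.** A configuration $\Pi$ consists of the following independent choices.

- Column $j$ receives a Poisson number $n_j$ of *tokens*, with mean $\alpha_j=r/a$ on the left and $\alpha_j=r/b$ on the right. The column of token $u$ is $j(u)$. The total number $n$ of tokens has mean $2r$.
- Each token $u$ receives a *clock* $c_u$. It is $0$, $1$ or uniform on $[0,1]$, each with probability $1/3$.
- Each unordered pair of tokens receives a *mark* $(A_{uv},B_{uv})$. With probability $1-\rho$ it is zero. Otherwise it is $(s,s\xi)$, with $s$ uniform on $[-S,S]$ and $\xi\sim\nu$.

Regard $A$ and $B$ as symmetric matrices with zero diagonal. For row $i$, define vectors indexed by tokens:
$$\bar x_i=(c_ux_{i,j(u)})_u,\qquad \bar y_i=(c_uy_{i,j(u)})_u,\qquad d_i=\bar y_i-\bar x_i.$$
Set $K_\Pi=e^{W_\Pi}$, where
$$W_\Pi(x,y)=\frac1{2N}\sum_i\Big[-d_i^{T}(tI+A)d_i+\iota\big(\bar y_i^{T}B\bar y_i-\bar x_i^{T}B\bar x_i\big)\Big]. \tag{3}$$

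Call $\Pi$ *good* if $\|A\|\le t$. Then $K_\Pi$ is a Gaussian kernel multiplied by phases, so $K_\Pi(x,y)=\langle\Phi_\Pi(x),\Phi_\Pi(y)\rangle$ for unit vectors $\Phi_\Pi(x)$. Hence
$$G=\mathbb E\big[1_{\rm good}K_\Pi+1_{\rm bad}J\big]$$
is also a Gram matrix of unit vectors.

The marks are independent and have mean zero. Given the tokens and clocks, therefore, for every input, row and token,
$$\mathbb E\Big[|(A\bar x_i)_u|^2+|(B\bar x_i)_u|^2+\sum_vB_{uv}^2\Big]=O(\rho S^2n). \tag{4}$$
Note that $\rho S^2r=O(t^2)$.

**Step 1: $\|J-G\|_\Delta=O(rt)$.** For good $\Pi$ we have $K_\Pi-J=\int_0^1W_\Pi e^{\lambda W_\Pi}d\lambda$, entrywise, and each $e^{\lambda W_\Pi}$ is a Gram matrix of unit vectors. Moreover,
$$W_\Pi=\frac1{2N}\sum_{i,u}d_{iu}\Big[\big((tI+A+\iota B)\bar x_i\big)_u-\big((tI+A-\iota B)\bar y_i\big)_u\Big],$$
and, with $j=j(u)$,
$$d_{iu}=c_u(2y_{ij}-1)[x_{ij}\ne y_{ij}].$$
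Each of the two terms in the bracket thus gives a factorization, as a direct sum over $(\Pi,\lambda,u)$. The side carrying that term has squared norm $O(rt^2)$ by Eq. (4). The other side has squared norm $O(\mathbb En)=O(r)$.

**Step 2: one pair.** The point of this step is that the vectors on the $x$ side can be chosen independently of the pair. For a position $p=(i,j)$, let $U_{x,p}$ be the following square-integrable function of a configuration $\Pi$ and a token $v$ on column $j$:
$$U_{x,p}(\Pi,v)=N^{-1/2}\,1_{\rm good}\,\Phi_\Pi(x)\otimes\Big(1,\ \overline{((A+\iota B)\bar x_i)_v}\,/t\Big).$$
By Eq. (4), $\sum_p\|U_{x,p}\|^2=O(r)$.

Fix $e=(j,l)\in E$. Write $m^y=m_e^y$, $\theta^y=\theta_e^y$, and
$$\delta=\theta^y-\theta^x,\qquad q=\frac1N\sum_i(y_{ij}-x_{ij})(y_{il}-x_{il}).$$
Form $\Pi^+$ from $\Pi$ by adding a token $u$ on $j$ with clock $c$ and a token $u'$ on $l$ with clock $c'$. Their marks to the old tokens are fresh, and the mark between them is $z$.

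Let $\mathcal G$ be the event that the matrix $A$ of $\Pi^+$ has norm at most $t-S$ when $z$ is replaced by zero. On $\mathcal G$, both $\Pi$ and $\Pi^+$ are good. The Poisson tail bound gives $n=O(r+\ln(aN))$ with high probability. The matrix Bernstein inequality [19] then bounds the norm by $O(S\sqrt{\rho n\ln(aN)}+S\ln(aN))$. For large $C$ we obtain
$$\Pr[\mathcal G^c]\le\beta:=(aN)^{-4}.$$

Define
$$H(c,c';z)=\mathbb E[1_{\mathcal G}K_{\Pi^+}],\qquad H_e=H(1,1;0),\qquad R_e=m^y\big(G-H_ee^{-S(\delta+q)}\big).$$
We claim that
$$R_e(x,y)=\sum_{p:\,x_p\ne y_p}\langle U_{x,p},V^e_{y,p}\rangle+Z_e(x,y),\qquad \sum_p\|V_{y,p}^e\|^2=O\Big(m^y\,\frac{ab}{r^2}\,t^2\Big), \tag{5}$$
where $Z_e(x,y)$ is an inner product of vectors of norm at most $\sqrt\beta$.

Start from the identity
$$\begin{aligned}G-H_ee^{-S(\delta+q)}={}&\big[G-H(0,0;0)\big]-\int_0^1\partial_cH(c,0;0)\,dc-\int_0^1\partial_{c'}H(1,c';0)\,dc'\\&+(\delta+q)\int_0^SH_ee^{-s(\delta+q)}\,ds .\end{aligned} \tag{6}$$
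Tokens with clock zero do not affect the kernel. The first term is therefore a mixture of Gram matrices of unit vectors with total weight $\Pr[\mathcal G^c]$. Multiplied by $m^y\le1$, it is $Z_e$.

For the first clock integral, differentiate Eq. (3). With the row index suppressed, $\partial_{c}W_{\Pi^+}$ is the average over rows of
$$(y_j-x_j)\Big[-tc\,(y_j-x_j)-(A\bar y)_u+((A+\iota B)\bar x)_u\Big]+\iota y_j\sum_vB_{uv}d_v. \tag{7}$$
The second clock is symmetric.

For the last term of Eq. (6), note that
$$\delta+q=\frac1N\sum_i\big[(y_{ij}-x_{ij})y_{il}+(y_{il}-x_{il})y_{ij}\big]. \tag{8}$$
Also $H(1,1;(s,s\xi))=H_ee^{-sq+\iota s\xi\delta}$. Applying Eq. (2) with $v=s(\tau-\theta^x)\ge0$ gives
$$m^yH_ee^{-s(\delta+q)}=\mathbb E_\xi\Big[\kappa(\xi)\,m^ye^{(1+\iota\xi)s(\tau-\theta^y)}\,H(1,1;(s,s\xi))\Big]. \tag{9}$$
The coefficient of $H$ here does not depend on $x$. Its modulus is $O(\sqrt{m^y})$, because $s\le S$.

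By Eqs. (7)–(9), after multiplication by $m^y$ each of the three integrals in Eq. (6) is an integral of expressions
$$1_{\mathcal G}K_{\Pi^+}\cdot\frac1N\sum_{i,v}[x_{i,j(v)}\ne y_{i,j(v)}]\Big(f_{iv}+f'_{iv}\,((A+\iota B)\bar x_i)_v/t\Big),$$
where $f$ and $f'$ do not depend on $x$. Let $\Sigma_i=\sum_v(|f_{iv}|^2+|f'_{iv}|^2)$. Let $w$ be the density of the measure on $(c,c',z)$ in the integral, relative to the usual law of two clocks and a mark.

- For a clock integral, $w\le18$ and $\Sigma_i=O(m^y)\big(t^2+|(A\bar y_i)_u|^2+\sum_vB_{uv}^2\big)$, with $u'$ in place of $u$ for the second clock.
- For the last integral, $w\le18S/\rho$, the density vanishes on the zero mark, and $\Sigma_i=O(m^y)$. In particular $\mathbb Ew^2=O(S^2/\rho)=O(t^2)$.

Now use the Mecke formula for Poisson variables. If the new clocks and mark have their usual law, then for integrable $F$,
$$\mathbb E\,F(\Pi^+,u,u')=\frac1{\alpha_j\alpha_l}\,\mathbb E\sum_{u\text{ on }j,\ u'\text{ on }l}F(\Pi,u,u').$$
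It writes each integral in the form required by Eq. (5), with
$$V_{y,p}(\Pi,v)=\frac{N^{-1/2}}{\alpha_j\alpha_l}\,\Phi_\Pi(y)\otimes\sum_{u,u'}w\,1_{\mathcal G}\,(f_{iv},f'_{iv}).$$
Apply Cauchy–Schwarz to the $n_jn_l$ terms of this sum, and use the Mecke formula again. This gives
$$\sum_p\|V_{y,p}\|^2\le\frac1{\alpha_j\alpha_l}\max_i\mathbb E\big[(n_j+1)(n_l+1)\,w^2\Sigma_i\big]=O\Big(\frac{m^yt^2}{\alpha_j\alpha_l}\Big).$$
The last equality uses Eq. (4), $\alpha_j,\alpha_l\le1$, and $\mathbb E[(n_j+1)(n_l+1)(n+2)]=O(r)$. Adding the three vectors proves Eq. (5).

The matrices $G$ and $H_e$ are Hermitian. Both $q$ and $m^ye^{-S\delta}=\sqrt{m^xm^y}$ are symmetric in $x,y$. Hence
$$R_e-R_e^\dagger=(m_e^y-m_e^x)\,G. \tag{10}$$

**Step 3: all pairs.** For $\lambda\in[0,1]$ let
$$\Theta_x^\lambda=\bigotimes_{e\in E}\big(\cos(\lambda m_e^x)|0\rangle+\sin(\lambda m_e^x)|1\rangle\big),$$
and let $\Gamma^\lambda$ be the Gram matrix of these vectors. Obtain $\Theta_y^{\lambda,e}$ from $\Theta^\lambda_y$ by replacing factor $e$ with $\sin(\lambda m_e^y)|0\rangle-\cos(\lambda m_e^y)|1\rangle$. For fixed $y$, these vectors are orthonormal as $e$ varies.

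The matrix $Y_e(x,y)=\langle\Theta^\lambda_x,\Theta_y^{\lambda,e}\rangle$ is real and antisymmetric, and $\partial_\lambda\Gamma^\lambda=-\sum_e(m_e^y-m_e^x)Y_e$. By Eq. (10),
$$G\circ\partial_\lambda\Gamma^\lambda=-(X+X^\dagger),\qquad X=\sum_eR_e\circ Y_e .$$

Factor the main part of $X$ by the vectors $U_{x,p}\otimes\Theta_x^\lambda$ and $\sum_eV^e_{y,p}\otimes\Theta_y^{\lambda,e}$. By orthonormality and Eq. (5), their squared norms, summed over $p$, are $O(r)$ and $O(M_f\,ab\,t^2/r^2)=O(rt^2)$. The remaining part $\sum_eZ_e\circ Y_e$ has zero diagonal, so Eq. (1) bounds its norm by $N(a+b)ab\beta\le1$. Thus $\|X\|_\Delta=O(rt)$.

Integrating over $\lambda$ and adding Step 1, we obtain
$$\|J-G\circ\Gamma^1\|_\Delta=O(rt)=O\big(Sr^{5/4}\ln(aN)\big).$$
By state generation we can prepare, to within distance $0.02$, a product of $\Theta_x^1$ with a vector whose Gram matrix is $G$. Measuring $\Theta_x^1$ gives the required sample. ∎

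### B. Algorithm

We first reduce $k$-itemsets to pairs. Index left columns by $\lceil k/2\rceil$-tuples of items and right columns by $\lfloor k/2\rfloor$-tuples. Each such column is the AND of the columns of its items, so one entry costs $O(k)$ calls to $O$. Then $ab=M^k$ and $b^2/a=M^{3\lfloor k/2\rfloor-k}$. Each candidate is represented by one pair with the same support.

**Algorithm.**

1. Choose $O(\epsilon^{-2}\ln(ab))$ random row indices, and let $x$ be the matrix formed by these rows. Put $\sigma'=\sigma-\epsilon/4$, $\epsilon'=\epsilon/2$, $\lambda_0=2+\ln(ab)$ and $\tau=1$. Let $E$ be the set of all candidates.
2. Set $S=\lambda_0/(\tau-\sigma'+\epsilon')$. Run the subroutine of Lemma 1 on $x$ a total of $O(\ln(ab/\epsilon))$ times.
3. Move from $E$ to the output every pair that appears in at least $6\%$ of the samples.
4. Replace $\tau$ by $\tau-1/(2S)$. If $\tau\ge\sigma'$, return to step 2.
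5. Estimate the support of each output pair, up to $M_f$ of them, by amplitude estimation [2].

### C. Complexity analysis

*Proof of Theorem 1.* With probability at least $0.99$, step 1 changes no support by more than $\epsilon/4$. Assume this. Then at most $M_f$ candidates have $\theta^x_e\ge\sigma'-\epsilon'$.

We maintain the invariant that $\theta_e^x\le\tau$ for all $e\in E$. It implies
$$\sum_em_e^x\le M_f+ab\,e^{-2\lambda_0}\le2M_f,$$
so Lemma 1 applies.

A pair with $\theta_e^x\ge\tau-1/(2S)$ appears in a sample with probability at least $\sin^2(1/\mathrm e)-0.02>0.1$. A pair with $\theta_e^x<\sigma'-\epsilon'$ appears with probability less than $0.03$. By Chernoff's bound, with high probability every round outputs all pairs of the first kind and none of the second. The invariant is therefore preserved. At the end $\tau<\sigma'$, so all frequent candidates have been output, and no output has true support below $\sigma-\epsilon$.

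Each round multiplies $\tau-\sigma'+\epsilon'$ by $1-1/(2\lambda_0)$. There are $O(\lambda_0\ln(2/\epsilon))$ rounds, and their values of $S$ sum to $O(\lambda_0^2/\epsilon)$. Steps 2–4 thus use $\widetilde O(k(abM_f)^{5/12}/\epsilon)$ queries. Step 5 uses $\widetilde O(kM_f/\epsilon)$, which is no larger because $M_f\le(abM_f)^{1/3}$. ∎

Theorem 1 improves on $\sqrt{M_cM_f}/\epsilon$ whenever $M_c\gg M^{5k/6}$. This always happens in the second iteration of Apriori, where $M$ may be taken to be the number of frequent items. Table I compares the methods for one frequent pair. The new bound is the smallest once $\epsilon\ll M^{-1/6}$.

**TABLE I.** Queries for $k=2$ and $M_f=1$, omitting logarithmic factors.

| Method | Queries |
|---|---|
| Classical sampling | $M/\epsilon^2$ |
| Amplification and estimation [4] | $M/\epsilon$ |
| Sampling and quantum walk [3] | $M^{2/3}/\epsilon^2$ |
| Theorem 1 | $M^{5/6}/\epsilon$ |
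| Lower bound, in the range of Theorem 2 | $M^{5/6}/\epsilon$ |

*Proof of the Corollary.* Suppose some pair has support at least $\sigma$. Put $h_0=\lceil2\log_2M\rceil+1$ and $v_h=\sigma-h\epsilon/(4h_0)$. Let $n(v)$ count the pairs of support at least $v$. Since $1\le n(v_0)$ and $n(v_{h_0})<2^{h_0}$, some $h<h_0$ has $n(v_{h+1})\le2n(v_h)$.

Keep each pair as a candidate independently with probability $2^{-\lceil\log_2n(v_h)\rceil}$. With constant probability, some kept pair has support at least $v_h$ and at most $20$ have support at least $v_{h+1}$. Theorem 1 then finds one. Try all $h$ and all sampling rates, repeat, and verify the outputs by amplitude estimation. This yields a pair of support at least $\sigma-\epsilon/2$, and never accepts a worse one, with high probability. Binary search over $\sigma\in(\epsilon/2)\mathbb Z$ gives the upper bound.

Conversely, an $\epsilon$-approximate maximizer followed by one amplitude estimation solves the mining problem with $M_f=1$ and error $2\epsilon$. Theorem 2 gives the lower bound. ∎

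## IV. OPTIMALITY OF THE ALGORITHM

We prove Theorem 2. Put $L=\lceil C_0\ln(M/\epsilon)\rceil$ for a large constant $C_0$, and $N=\lceil L/\epsilon^2\rceil$. The hypothesis gives $\epsilon^2M\le L^{-10}$.

We may assume $L\le M^{1/10}$. Otherwise the claimed bound is $\widetilde\Omega(1/\epsilon)$, which follows from approximate counting [11]. By ignoring one item if necessary, we may also assume $M=2n$, with $n$ left items and $n$ right items.

### A. Constructing hard databases

Let $\eta=1/(12L)$, and let $s+L$ be binomial with parameters $(2L,1/2)$. Let $\bar\mu_0$ and $\bar\mu_1$ be the laws of $L/2-s^2$ conditioned on $s$ being odd and even, respectively. The value $L/2$ has probability $p_*\ge L^{-1/2}$ under $\bar\mu_1$ and probability zero under $\bar\mu_0$. All other values lie in $[-L^2,L/2-1]$.

**Lemma 2.** *Both $\bar\mu_0$ and $\bar\mu_1$ have mean zero. There are laws $\mu_0,\mu_1$, within total variation distance $O(2^{-L})$ of $\bar\mu_0,\bar\mu_1$, whose characteristic functions agree on $[-\eta,\eta]$. There is also a symmetric random variable $U$ whose characteristic function vanishes outside $[-\eta/2,\eta/2]$, with $\Pr[|U|>96L^2]=O(2^{-L})$.*

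Let $w\in\{0,1\}^{n\times n}$ be a bipartite graph on the items. For each left item $j$ and right item $l$, independently draw $Z_{jl}\sim\mu_{w_{jl}}$ and a copy $U_{jl}$ of $U$. With $\epsilon_0=100\epsilon$, define vectors in $\mathbb R^M$ by
$$W_j=e_j+\epsilon_0\sum_l(Z_{jl}+U_{jl})e_l,\qquad W_l=e_l-\epsilon_0\sum_jU_{jl}e_j .$$
Then $\langle W_j,W_l\rangle=\epsilon_0Z_{jl}$. The mask $U_{jl}$ splits this value between the two items.

Draw independent standard Gaussian vectors $g_1,\dots,g_N\in\mathbb R^M$. For each row $i$ and item $v$, independently set $D_{iv}=1$ with probability
$$\tfrac12\big(1+\sin\langle g_i,W_v\rangle\big). \tag{11}$$
Given the vectors $W$, the expected support of a pair $\{v,v'\}$ is
$$\tfrac14+\tfrac14e^{-(\|W_v\|^2+\|W_{v'}\|^2)/2}\sinh\langle W_v,W_{v'}\rangle . \tag{12}$$

With total failure probability $o(1)$, we can couple the $Z_{jl}$ to variables with laws $\bar\mu_{w_{jl}}$, and the $U_{jl}$ to their versions conditioned on $|U|\le96L^2$. These are independent, centered and $O(L^2)$. Hence $\|W_v\|^2=1+O(L^{-6})$. By Hoeffding's inequality, with probability $1-o(1)$ all inner products between distinct items on the same side are $O(\epsilon^2L^4\sqrt{nL})=o(\epsilon)$.

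Call $(j,l)$ a *top pair* if $Z_{jl}=L/2$, and put
$$\sigma=\frac14+\frac{\epsilon_0}{4\mathrm e}\cdot\frac{L-1}2 .$$
By Eq. (12), top pairs have expected support at least $\sigma+4\epsilon$, and all other pairs at most $\sigma-4\epsilon$. The rows are independent given $W$, so with probability $1-o(1)$ all supports are within $\epsilon$ of their expectations.

Thus, with probability $1-o(1)$ uniformly in $w$, the frequent pairs are exactly the top pairs, they are edges of $w$, and every other pair has support below $\sigma-\epsilon$.

### B. From algorithms to polynomials on graphs

A multilinear monomial in the variables $w_{jl}$ is a bipartite graph $H$. Define its *weight* to be $\sum_v\sqrt{\deg_H(v)}$.

Call $g=(g_{iv})$ *regular* if, for all sets $I$ of rows, all sets $K$ of coordinates and all signs $\varsigma_i,\varsigma'_v$,
$$\Big|\sum_{i\in I,\,v\in K}\varsigma_i\varsigma'_vg_{iv}\Big|^2\le C_1L\,|I||K|(|I|+|K|). \tag{13}$$
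There are at most $(2N)^{|I|}(2M)^{|K|}$ choices of given sizes. A union bound shows that $g$ is regular with probability $1-o(1)$, for a large constant $C_1$.

Consider a mining algorithm with $T$ queries. For a list $\mathcal O$ of pairs, let $P_{\mathcal O}(w)$ be the probability that $g$ is regular and the algorithm outputs $\mathcal O$.

**Claim.** *$P_{\mathcal O}$ is a multilinear polynomial whose monomials have weight $O(\epsilon L^{3/2}T)$.*

*Proof.* The probability of an output is a multilinear polynomial of degree at most $2T$ in the entries of $D$ [15]. Fix a regular $g$ and substitute Eq. (11). The result is a linear combination of functions
$$\exp\Big(\iota\sum_v\langle p_v,W_v\rangle\Big),\qquad p_v=\sum_{i\in I_v}\pm g_i,\qquad\sum_v|I_v|\le2T .$$

Let $K_v$ be the set of coordinates of $p_v$ of absolute value at least $\eta/(2\epsilon_0)$. Equation (13) gives
$$|K_v|\le O(\epsilon^2L^3)\,|I_v|\,(|I_v|+|K_v|).$$
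If $|I_v|<|K_v|\le M$, this implies $1\le O(\epsilon^2L^3M)$, which is false. Hence $|K_v|=O(\epsilon^2L^3|I_v|^2)$.

Now average over $Z$ and $U$. The pair $(j,l)$ contributes the factor
$$\widehat\mu_{w_{jl}}(\epsilon_0p_{jl})\ \mathbb E\,e^{\iota\epsilon_0(p_{jl}-p_{lj})U},$$
where $p_{jl}$ is coordinate $l$ of $p_j$. By Lemma 2, it depends on $w_{jl}$ only if $\epsilon_0|p_{jl}|>\eta$ and $\epsilon_0|p_{jl}-p_{lj}|\le\eta/2$. In that case $l\in K_j$ and $j\in K_l$.

Every resulting monomial therefore has weight at most $\sum_v\sqrt{|K_v|}=O(\epsilon L^{3/2}T)$. Averaging over regular $g$ preserves this property. ∎

### C. Completing the lower bound

**Lemma 3.** *Let $P$ be multilinear with $|P|\le1$ on $\{0,1\}^{n\times n}$, where $n\geq2$. Suppose all its monomials have weight at most $\Lambda\ge1$. Let $f(z)$ be its value when every variable equals $\sin^2(z/2)$. Then, for an absolute constant $C_2$,*
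$$|f(z)|\le\exp\big(C_2\Lambda^{6/5}\ln n\cdot|\operatorname{Im}z|\big)\qquad\text{whenever }|\operatorname{Im}z|\le\Lambda^{-2/5}.$$

Put $h=\lceil M_f/4\rceil$ and
$$P(w)=2^{-M_f}\sum_{|\mathcal O|\le M_f}P_{\mathcal O}(w)\sum_{\mathcal O'\subseteq\mathcal O,\ |\mathcal O'|=h}\ \prod_{e\in\mathcal O'}w_e ,$$
where $w_e=0$ for pairs on the same side. Then $0\le P\le1$ on the cube. After multilinear reduction, each monomial has at least $h$ edges and weight at most
$$\Lambda=O(\epsilon L^{3/2}T)+2h .$$
In particular, the corresponding function $f$ has a zero of order at least $2h$ at the origin.

Choose $z_0\in(0,\pi)$ with $\sin^2(z_0/2)=M_f/(2p_*n^2)$, so that $z_0=O(L^{1/4}\sqrt{M_f}/M)$. Then $f(z_0)$ is the mean of $P$ on a random graph of that edge density. Up to the coupling error, the number of top pairs is binomial with mean $M_f/2$. It lies in $[h,M_f]$ with probability bounded below by an absolute constant. This follows from Chebyshev's inequality for large $M_f$ and from the Poisson limit for bounded $M_f$.

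On that event the promise holds, except with probability $o(1)$, and the algorithm lists the top pairs with probability at least $2/3$. Therefore, for an absolute constant $c>0$,
$$f(z_0)\ge c\,2^{-M_f}\ge c\,16^{-h}.$$

Choose a constant $C_3$ with $c\,(C_3^2/16)^h\ge \mathrm e^h$ for all $h\ge1$. There are two cases.

*Case 1: $C_3z_0\le\Lambda^{-2/5}$.* Apply Schwarz's lemma and Lemma 3 on the disc of radius $C_3z_0$:
$$c\,16^{-h}\le f(z_0)\le C_3^{-2h}\exp\big(C_2C_3\Lambda^{6/5}z_0\ln n\big).$$
Hence $\Lambda^{6/5}=\Omega\big(h/(z_0\ln n)\big)=\Omega\big(M\sqrt{M_f}/L^{5/4}\big)$.

*Case 2: $C_3z_0>\Lambda^{-2/5}$.* Then $\Lambda=\Omega\big((M^2/M_f)^{5/4}L^{-5/8}\big)$. Since $M_f\le M$, we have $(M^2/M_f)^{5/4}\ge(M^2M_f)^{5/12}$.

In both cases $\Lambda=\Omega\big((M^2M_f)^{5/12}/L^2\big)$. The term $2h$ is negligible, because $M_f\le(M^2M_f)^{5/12}M^{-1/4}$ and $L^2\le M^{1/5}$. It follows that
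$$T=\Omega\Big(\frac{(M^2M_f)^{5/12}}{\epsilon L^{7/2}}\Big),$$
which proves Theorem 2. ∎

## V. CONCLUSION

With the entry oracle of Ref. [4], the high-precision query complexity of listing up to $M$ frequent pairs has exponent $5/12$ in $M^2M_f$, where search over estimation gives $1/2$. The same upper exponent holds for longer itemsets when few are frequent.

The results concern queries and additive error. We have not bounded the gate complexity, and we do not match the smaller error that amplitude estimation gives at very small supports. Optimality is proved only for $k=2$, $M_f\le M$ and $\epsilon$ slightly below $M^{-1/2}$ or smaller. It remains open whether $\min\{M^{5/6}/\epsilon,\ M^{2/3}/\epsilon^2\}$ is the complexity of finding one frequent pair for every $\epsilon$. The optimal exponent for $k\ge3$ is also open.

## APPENDIX: PROOFS OF THE ANALYTIC LEMMAS

*Proof of Lemma 2.* The signed measure $\psi=\bar\mu_1-\bar\mu_0$ equals
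$$2\cdot4^{-L}\sum_{s=-L}^L(-1)^s\binom{2L}{L+s}\,\delta_{L/2-s^2}.$$
It annihilates polynomials of degree less than $L$, since the sum is a finite difference of order $2L$ in $s$. In particular, the two laws have equal means. Their average has mean $L/2-\mathbb Es^2=0$.

Fix a real even Schwartz function $\chi$ whose Fourier transform is $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Put $\chi_\eta(z)=\eta\chi(\eta z)$. Bernstein's inequality gives $\|\chi_\eta^{(L)}\|_1\le(2\eta)^L\|\chi\|_1$. Since $\psi$ is supported in $[-L^2,L^2]$, Taylor's formula gives
$$\|\psi*\chi_\eta\|_1\le2\,\frac{L^{2L}}{L!}\,(2\eta)^L\|\chi\|_1=O(2^{-L}).$$
The Fourier transform of $\psi-\psi*\chi_\eta$ vanishes on $[-\eta,\eta]$. Its positive and negative parts have the same mass $1+O(2^{-L})$. Normalizing them gives $\mu_1$ and $\mu_0$.

Finally, let $X$ have density proportional to $(\sin z/z)^{2L}$. Its characteristic function vanishes outside $[-2L,2L]$. The normalizing integral is $\Omega(L^{-1/2})$, so $\Pr[|X|>2]=O(4^{-L})$. Take $U=48L^2X$. ∎

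*Proof of Lemma 3.* Put $d=\lceil\Lambda^{2/5}\rceil$ and $r=\Lambda^{4/5}$. Every graph of weight at most $\Lambda$ has at most $r$ vertices of degree greater than $d$. It also satisfies
$$\sum_v\min\{2d,\deg v\}\le\sqrt{2d}\,\Lambda\le2\Lambda^{6/5}. \tag{14}$$

Let $\mathcal T$ be the space of trigonometric polynomials in $\varphi\in\mathbb R^{n\times n}$ whose frequencies $\omega\in\{0,\pm1\}^{n\times n}$ are supported on such graphs. Give it the supremum norm. The function
$$\Psi(\varphi)=P\big((\sin^2(\varphi_e/2))_e\big)$$
belongs to $\mathcal T$ and has norm at most $1$. Also $f(z)=\Psi(z\mathbf 1)$.

The de la Vallée Poussin kernel has $L^1$ norm at most $3$. Subtracting it from the point mass at $0$ gives a measure on the circle of total variation at most $4$. The Fourier coefficients $\gamma(m)$ of this measure are $0$ for $|m|\le d$ and $1$ for $|m|\ge2d$.

For a left vertex $j$, let $\mathsf H_j$ multiply frequency $\omega$ by $\gamma(\sum_l\omega_{jl})$. For a right vertex $l$ and a set $X$ of left vertices, let $\mathsf H_l^X$ multiply it by $\gamma(\sum_{j\in X}\omega_{jl})$. These operators commute and preserve $\mathcal T$. Each is an integral of real translations and has norm at most $4$. For a set $Y$ of right vertices define
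$$\mathsf Q_{X,Y}=\prod_{j\in X}\mathsf H_j\prod_{j\notin X}(1-\mathsf H_j)\prod_{l\in Y}\mathsf H^X_l\prod_{l\notin Y}(1-\mathsf H^X_l).$$
These operators sum to the identity.

A product of more than $r$ distinct operators $\mathsf H_j$ vanishes on $\mathcal T$. The same holds for the $\mathsf H_l^X$ with $X$ fixed. Hence only $|X|,|Y|\le r$ contribute. Expanding the products and discarding the terms that vanish gives
$$\sum_{X,Y}\|\mathsf Q_{X,Y}\|\le\Big(\sum_{s\le r}\binom ns8^s\Big)^2\le(1+8n)^{2r}. \tag{15}$$

Fix real $x$ and $y$ with $|y|=\Lambda^{-2/5}$. We move the variables off the real axis in two stages.

First move those in $X\times Y$. Since $P$ is multilinear and
$$|\sin^2(\zeta/2)|+|\cos^2(\zeta/2)|=\cosh(\operatorname{Im}\zeta),$$
the function $\Psi_{X,Y}(\varphi)=\Psi(\varphi+\iota y\mathbf 1_{X\times Y})$ belongs to $\mathcal T$ and has norm at most $(\cosh y)^{r^2}\le e^{r/2}$.

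Next move the remaining variables. A frequency that survives $\mathsf Q_{X,Y}$ satisfies $|\sum_l\omega_{jl}|<2d$ for $j\notin X$, and $|\sum_{j\in X}\omega_{jl}|<2d$ for $l\notin Y$. These stars partition the complement of $X\times Y$. By Eq. (14), $\mathsf Q_{X,Y}\Psi_{X,Y}$ has degree at most $2\Lambda^{6/5}$ in the direction of the indicator of that complement. A trigonometric polynomial of degree $m$ grows by at most $e^{m|y|}$ at height $y$. Since multipliers commute with shifts,
$$\big|(\mathsf Q_{X,Y}\Psi)\big((x+\iota y)\mathbf 1\big)\big|\le e^{2r}\,\|\mathsf Q_{X,Y}\|\,e^{r/2}.$$

Summing with Eq. (15), we get
$$\ln|f(x+\iota y)|=O(r\ln n)=O(\Lambda^{6/5}|y|\ln n).$$
On the real axis $|f|\le1$, and $f$ is periodic. Hadamard's three-lines theorem gives the stated bound at all intermediate heights. ∎
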